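# A One-Invariant Proof of Truthful Learning from Biased Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that averages its agents' local models gives each agent a reason to exaggerate. The PAID mechanism of Hao and Duan responds by asking only which interval contains each model. Their main result says that PAID is truthful and that, under uniform priors, its error is at most 1/4 of the babbling error and 2/7 of the median error. We give a short proof based on one observation: every interval of an agent's partition has the same value of a simple quadratic expression. Averaging this expression gives the error, and evaluating it on one interval gives optimality. We also find that the original median calculation is incorrect. The 2/7 bound holds exactly when the number of agents is even or at least 17, and the sharp universal constant is 5/11. If the median is instead given the rank specified in a footnote of their paper, the 2/7 bound holds for any number of agents and improves to 1/4.

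**CCS CONCEPTS:** Theory of computation → Algorithmic mechanism design.

**KEYWORDS:** Truthful learning, Cheap talk, Partition equilibria, Order statistics.

## 1 INTRODUCTION

Organizations often build a shared model by taking a weighted average of models trained at their branches. Averaging dilutes each report, so a branch that prefers its own model gains by overstating it. Hao and Duan [7] address this with PArtial Information Disclosure (PAID), in which each agent names one cell of an interval partition. They solve a difference equation for the cell boundaries, substitute the solution into the error, and differentiate with respect to the number of cells. They then optimize that number in three cases and take a limit.

In the cheap-talk literature, such partitions go back to Crawford and Sobel [3]. Melumad and Shibano [9] study a bias that is linear in the state. Kawamura [8] studies exaggeration by many senders facing one decision maker. Munif *et al.* [11] decouple a related quadratic game into single-sender games. The closest models are those of Alonso *et al.* [1] and Rantakari [13]. After a change of parameters, they already contain PAID's recurrence and its limiting error for equal means, which they obtain by solving for the boundaries and summing over cells.

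Two later approaches avoid this summation. Deimen and Szalay [4, 5] evaluate communication by a dynamic-programming argument, for a wider family of priors. Alonso and Rantakari [2] use the envelope method of Goltsman *et al.* [6] to show that an infinite partition is optimal even among mediated protocols.¹ Both reach beyond PAID's setting, and both use more machinery than it needs. This suggests a first question:

- *Q1. Can PAID's optimal error be read directly from its incentive constraints?*

The comparison with the median raises a separate issue. With two identically distributed agents of equal weight, selecting either report gives error $\mathbb E(\theta_1-\theta_2)^2/4=\sigma^2/2$. Lemma 3.4 of [7] gives $\sigma^2/4$. We therefore also ask:

- *Q2. How does PAID actually compare with the median?*

Our answers are as follows.

- *One invariant gives the error and its optimality.* For an agent of weight $w$, a cell with half-length $h$ and suitably centered midpoint $y$ has the value $Q=h^2-(1-w)y^2$. The incentive constraints say exactly that $Q$ is constant across cells. The optimal error and the 1/4 bound follow without solving a recurrence, summing a series, or using a value function or an envelope integral.
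- *One inequality settles the finite partitions.* For arbitrary means, the condition for $K$ cells to be feasible is also the condition for them to improve on $K-1$ cells. This recovers the optimal cell count of [7] without differentiation. The recurrence is solved only for this part.
- *An exact median comparison.* We prove the 2/7 bound wherever it is true and disprove it in the seven remaining cases, $N=3,5,\dots,15$.

The contribution is the invariant argument and the correction. The invariant can be viewed as a cell-by-cell counterpart of the envelope identity in [2, 6], and we are not aware of its earlier use in this way. The truthfulness argument [3], the geometric partition and its value [1, 2, 13], and the use of uniform spacings [12] are known. We prove the facts about them that we need. The numerical algorithm and the erroneous-belief extension of [7] are separate results and are not treated.

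Section 2 sets up the model and Section 3 evaluates the benchmarks. Section 4 analyzes PAID, Section 5 makes the comparison, and Section 6 concludes. Complete proofs appear in the appendices.

¹ Our descriptions of the proof methods in [1, 2, 4–6, 13] are from recollection. No proof below depends on them.

## 2 SYSTEM MODEL & PROBLEM OVERVIEW

### 2.1 Agents and System

There are $N\ge2$ agents with weights $w_i>0$ summing to one. Agent $i$ privately observes $\theta_i\in[A_i,B_i]$. The parameters are independent and have commonly known densities, with means $\mu_i$ and variances $\sigma_i^2$.

- Stage I: each agent sends a message.
- Stage II: the system chooses a global model $\hat\theta$.

Agent $i$ minimizes $\mathbb E[(\theta_i-\hat\theta)^2\mid\theta_i]$. The system's error is
$$L=\mathbb E\Big(\sum_i w_i\theta_i-\hat\theta\Big)^2 .$$

### 2.2 Truthfulness and Centered Types

A mechanism is *truthful* if honest reporting is optimal for every type of every agent when the others report honestly.

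We measure each parameter from the weighted mean of the others:
$$\bar\mu_{-i}=\frac{\sum_{j\ne i}w_j\mu_j}{1-w_i},\qquad X_i=\theta_i-\bar\mu_{-i}.$$
When one agent is fixed, we drop the index $i$. Under a uniform prior, $X$ is uniform on $[\delta-H,\delta+H]$, where $\delta=\mu_i-\bar\mu_{-i}$ and $H=(B_i-A_i)/2$. In particular, $\mathbb EX^2=\sigma^2+\delta^2$.

## 3 TWO BENCHMARK SCHEMES REVISITED

### 3.1 Benchmark 1: Babbling

A system that ignores all messages does best by choosing $\sum_iw_i\mu_i$. By independence, its error is
$$L_1=\sum_i w_i^2\sigma_i^2. \tag{1}$$

### 3.2 Benchmark 2: The Median

As in [7, Proposition 5.3], this benchmark is evaluated for equal weights and identical uniform priors. The system outputs the $k$th smallest report. This is truthful for any fixed $k$, because a misreport can only move the output away from the agent's type [10].

Definition 3.2 of [7] gives the usual rank $k=\lceil N/2\rceil$, and its error formula is computed for that rank. Footnote 2 of [7] instead specifies $k=\lfloor N/2\rfloor$. One formula covers both.

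**Lemma 3.1.** *Let $\theta_i\sim U[A,B]$ and $w_i=1/N$ for all $i$, and put $s=N+1-2k$. Selecting the $k$th smallest parameter gives error*
$$L_2=\frac{N-1+3s^2}{N(N+2)}\,\sigma^2. \tag{2}$$

The usual median thus ties with babbling for even $N$, where $s=1$, and beats it for odd $N$, where $s=0$. This corrects Lemma 3.4 and Corollary 3.5 of [7]. The discrepancy arises in equation (29) there, whose conditional moments omit their dependence on $N$ and on the rank of the selected agent.

## 4 PAID THROUGH A CELL INVARIANT

### 4.1 The Mechanism and Its Truthfulness

We first restate Definition 4.2 of [7] in centered coordinates.

**Definition 4.1 (PAID).**

- Step 1: The system partitions the range of each $X_i$ into $K_i$ intervals of positive probability, called cells. Whenever two cells with conditional means $y<y'$ share a boundary $t$, it requires
$$(t-w_iy)^2=(t-w_iy')^2. \tag{3}$$
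- Step 2: Each agent names a cell.
- Step 3: The system outputs $\hat\theta=\sum_iw_i(\bar\mu_{-i}+Y_i)$, where $Y_i$ is the conditional mean of $X_i$ on the named cell.

**Proposition 4.2.** *PAID is truthful for arbitrary priors. Its error is $L=\sum_iw_i^2R_i$, where $R_i=\mathbb E(X_i-Y_i)^2$.*

Each agent's partition can therefore be optimized separately.

### 4.2 Optimization by the Invariant

From now on, priors are uniform. A cell $[y-h,y+h]$ has mean $y$ and variance $h^2/3$. Assign it the value
$$Q=h^2-(1-w)y^2 .$$

**Lemma 4.3.** *Adjacent cells satisfy (3) if and only if they have the same $Q$. If all cells of a finite or countable partition have the same $Q$, then*
$$R=\frac{(1-w)\,\mathbb EX^2+Q}{4-w}. \tag{4}$$

The reason is that $wQ$ is the part of an endpoint type's loss that depends on its report. The two ends of a cell share this value because they are equally far from the midpoint. Indifference then carries it to the next cell.

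Minimizing the error now means minimizing $Q$. A cell containing zero has $Q\ge0$, while cells that shrink geometrically toward zero at the right rate all have $Q=0$. Put
$$\tau=\sqrt{1-w},\qquad \lambda=\frac{1+\tau}{1-\tau}.$$

**Proposition 4.4.** *Suppose $|\delta|\le H$, that is, $\bar\mu_{-i}\in[A_i,B_i]$. Let*
$$R^*=\frac{1-w}{4-w}(\sigma^2+\delta^2).$$
*Every $K$-cell PAID partition satisfies*
$$R^*<R\le R^*+\frac{H^2}{(4-w)K^2}. \tag{5}$$
*The geometric partition with boundaries $(\delta\pm H)\lambda^{-k}$, $k\ge0$, and with $\{0\}$ as an extra cell of mean zero, is truthful and attains $R^*$.*

This partition is the optimal design with $K=\infty$. Both sides of zero must be subdivided. If the upper side is left as one cell, as in [7, Proposition 4.8], types just above zero prefer to misreport.

### 4.3 Finite Partitions and Arbitrary Means

It remains to determine which finite cell counts are feasible, including when $|\delta|>H$. Write $T_K=(\lambda^K-1)/(\lambda^K+1)$.

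**Proposition 4.5.** *A $K$-cell PAID partition exists if and only if*
$$|\delta|\,T_{K-1}T_K<H. \tag{6}$$
*It is then unique, and its error is (4) with*
$$Q=Q_K=\frac{1-w}{w}\Big(\frac{H^2}{T_K^2}+\delta^2T_K^2-H^2-\delta^2\Big). \tag{7}$$
*The error strictly decreases over feasible $K$. If $|\delta|\le H$, every $K$ is feasible. Otherwise the optimal count is*
$$K^*=\Big\lceil\log_\lambda\frac{C+\sqrt{C^2-4\lambda}}2\Big\rceil-1,\qquad C=(\lambda+1)\frac{|\delta|+H}{|\delta|-H}. \tag{8}$$

Together with (5), this shows that $R^*$ is also the limit of the errors as $K\to\infty$, which is how [7] evaluates the optimum.

Proposition 4.5 recovers Corollary 4.5 and Proposition 4.6 of [7], with two small repairs. The factor $\lambda^K-\lambda^{-K}$ in the numerator of their (10) should be $\lambda^K+\lambda^{-K}$. Also, the floor in their (11) counts an empty cell when the logarithm is an integer.

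## 5 PAID PERFORMANCE AGAINST THE TWO BENCHMARKS

Let $L^*$ be the error of the optimal PAID design. The following theorem covers Lemma 5.1 and Propositions 5.2 and 5.3 of [7], under the same hypotheses and with the last of these corrected.

**Theorem 5.1.** *Let the priors be uniform with a common mean. For arbitrary weights and widths, the optimal PAID design is truthful and*
$$L^*=\sum_i\frac{1-w_i}{4-w_i}\,w_i^2\sigma_i^2<\frac14L_1. \tag{9}$$
*Suppose also that the priors are identical and $w_i=1/N$. Then $L^*=\frac{N-1}{N(4N-1)}\sigma^2$ decreases to zero, and $L^*/L_1=\frac{N-1}{4N-1}$ increases to $1/4$. The comparison with the median is:*

| Case | $L^*/L_2$ | Bound |
|---|---|---|
| $N$ even | $\dfrac{N-1}{4N-1}$ | below $1/4$ |
| $N$ odd, rank $\lfloor N/2\rfloor$ | $\dfrac{N-1}{4N-1}\cdot\dfrac{N+2}{N+11}$ | below $1/4$ |
| $N$ odd, rank $\lceil N/2\rceil$ | $\dfrac{N+2}{4N-1}$ | at most $5/11$, and at most $2/7$ exactly when $N\ge17$ |

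For example, three agents uniform on $[0,1]$ give $L^*=1/198$, while the usual median gives $L_2=1/90$. The ratio is $5/11>2/7$. Since $L^*$ is optimal, no choice of cell counts restores the claimed bound. Under either rank convention the ratio tends to $1/4$, rather than to zero as stated in [7].

## 6 CONCLUSION

Under a uniform prior, PAID's incentive constraints keep $h^2-(1-w)y^2$ constant across cells. Averaging this constant gives the error, and its sign gives optimality, which proves the 1/4 guarantee in full. Against the usual median, the sharp guarantee is 5/11, and 2/7 holds except for odd $N$ from 3 to 15.

## A PROOF OF LEMMA 3.1

Rescale to $[0,1]$, so that $\sigma^2=1/12$, and put $M=(N+1)(N+2)$. The parameters cut $[0,1]$ into gaps $D_0,\dots,D_N$, which are uniform on the simplex and hence exchangeable. From $\Pr(D_0>t)=(1-t)^N$ we get $\mathbb ED_j^2=2/M$. Then $\sum_jD_j=1$ gives $\mathbb ED_jD_l=1/M$ for $j\ne l$.

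Gap $D_j$ has $j$ parameters on its left and $N-j$ on its right. Writing $\theta_{(k)}$ for the $k$th smallest parameter, we obtain
$$\sum_i(\theta_i-\theta_{(k)})=\sum_jc_jD_j,\qquad c_j=\begin{cases}-j,&j<k,\\ N-j,&j\ge k.\end{cases}$$
Here $\sum_jc_j=Ns/2$. The formula $1^2+\dots+p^2=(z^3-z)/24$, with $z=2p+1$ equal to $N-s$ and to $N+s$, gives $\sum_jc_j^2=N(N^2-1+3s^2)/12$. Hence
$$L_2=\frac{\sum_jc_j^2+(\sum_jc_j)^2}{N^2M}=\frac{N-1+3s^2}{12N(N+2)}.\qquad\square$$

## B PROOF OF PROPOSITION 4.2

If the other agents are honest, their contribution $Z$ to $\hat\theta$ is independent of $X_i$ and has mean $(1-w)\bar\mu_{-i}$. A type $x$ that names a cell of mean $y$ therefore loses $(x-wy)^2+\operatorname{Var}Z$.

Take adjacent cells with means $y<y'$ and boundary $t$. The difference of their losses is affine in $x$ and vanishes at $t$ by (3), so
$$(x-wy')^2-(x-wy)^2=2w(y'-y)(t-x).$$
Thus each step of the report away from the cell containing $x$ weakly raises the loss, and honesty is optimal.

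The system's error is $\mathbb E\big(\sum_iw_i(X_i-Y_i)\big)^2$. The summands are independent with mean zero, so this equals $\sum_iw_i^2R_i$. $\square$

## C PROOF OF LEMMA 4.3

At either endpoint $t$ of a cell we have $(t-y)^2=h^2$, so
$$(t-wy)^2=(1-w)t^2+w\big[(t-y)^2-(1-w)y^2\big]=(1-w)t^2+wQ .$$
This proves the first claim.

For the second, average over the cell containing $X$. Its variance is $h^2/3$, so $\mathbb Eh^2=3R$ and $\mathbb Ey^2=\mathbb EX^2-R$. Therefore
$$Q=3R-(1-w)(\mathbb EX^2-R),$$
which is (4). $\square$

## D PROOF OF PROPOSITION 4.4

By Lemma 4.3, we may compute $Q$ on any of the $K$ cells. A cell containing zero has $|y|\le h$, so $Q\ge wh^2>0$. A shortest cell has $h\le H/K$, so $Q\le H^2/K^2$. Now (4) gives (5).

Every cell of the geometric partition has $h=\frac{\lambda-1}{\lambda+1}|y|=\tau|y|$. Hence $Q=0$ throughout, (3) holds, and $R=R^*$.

For truthfulness, drop the constant $\operatorname{Var}Z$ from the loss and let $x>0$. The stepping argument of Appendix B shows that honesty is best among the positive cells. Their means accumulate at zero, so the honest loss is at most $x^2$. Any report with $y\le0$ loses at least $x^2$. The case $x<0$ is symmetric, and the honest type $x=0$ loses nothing. $\square$

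## E PROOF OF PROPOSITION 4.5

Write $\lambda=e^{2g}$. Then $\tanh g=\tau$, $\cosh^2g=1/w$ and $T_K=\tanh Kg$.

Condition (3) says $2t=w(y+y')$. For boundaries $t_0<\dots<t_K$, this becomes $t_{k-1}+t_{k+1}=2\cosh(2g)\,t_k$, whose general solution is
$$t_k=\alpha\cosh\big((2k-K)g\big)+\beta\sinh\big((2k-K)g\big).$$
The conditions $t_0=\delta-H$ and $t_K=\delta+H$ force $\alpha=\delta/\cosh Kg$ and $\beta=H/\sinh Kg$. With $u=(2k-1-K)g$, cell $k$ has
$$h=\sinh g\,(\alpha\sinh u+\beta\cosh u),\qquad \tau y=\sinh g\,(\alpha\cosh u+\beta\sinh u).$$

As $u$ runs from $-(K-1)g$ to $(K-1)g$, all the half-lengths are positive exactly when $|\alpha|T_{K-1}<\beta$. This is (6). Moreover,
$$Q=h^2-\tau^2y^2=(\beta^2-\alpha^2)\sinh^2g,$$
which is (7).

Since $T_K$ increases, feasibility of $K\ge2$ implies feasibility of $K-1$. Subtraction gives
$$Q_{K-1}-Q_K=\frac{1-w}{w}\,(T_K^2-T_{K-1}^2)\Big(\frac{H^2}{T_{K-1}^2T_K^2}-\delta^2\Big),$$
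which is positive by (6).

If $|\delta|\le H$, then (6) always holds because $T_K<1$. Otherwise (6) rearranges to $\lambda^K+\lambda^{1-K}<C$. The left side increases for $K\ge1$, and solving the quadratic in $\lambda^K$ gives (8). $\square$

## F PROOF OF THEOREM 5.1

A common mean gives $\delta=0$ for every agent. Propositions 4.2 and 4.4 then give truthfulness and the equality in (9). The inequality follows from (1) and $\frac{1-w}{4-w}<\frac14$.

For identical priors and equal weights,
$$\frac{\sigma^2}{L^*}=4N+3+\frac3{N-1},\qquad \frac{L^*}{L_1}=\frac14-\frac{3}{4(4N-1)}.$$
Both increase with $N\ge2$, with limits $\infty$ and $1/4$ respectively. Dividing $L^*$ by (2) gives
$$\frac{L^*}{L_2}=\frac{N-1}{4N-1}\cdot\frac{N+2}{N-1+3s^2}.$$

The three rows of the table are $s=1$, $s=2$ and $s=0$. In the first two, the first factor is below $1/4$ and the second is at most one. In the third, $(N+2)/(4N-1)$ decreases from $5/11$ at $N=3$. It is at most $2/7$ exactly when $N\ge16$, which for odd $N$ means $N\ge17$. $\square$
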